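# On the Overhead of Multi-Band Reduced Models: Sharp Kolmogorov $n$-Width Bounds in One and Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subspace that approximates the first $J$ Bloch bands of a crystal needs $J$ dimensions for a single wave vector, and an overhead of $m$ further dimensions for the rest of the Brillouin zone. We determine the worst-case overhead for scalar waves with Bloch boundary conditions, measured in the mass-weighted $L^2$ norm. For one-dimensional crystals with relative gap $g$ above band $J$, the best rate in a width bound $Ce^{-\beta m}$ that is uniform in $J$ and the medium is an explicit ratio of elliptic integrals. It behaves like $\pi^2/(2\log(16/g))$ as the gap closes. At fixed material contrast, for small $g$ and $m\le cJ$, the worst-case width is $\exp(-\Theta(1+m/\log(1/g)+m^2/J))$ up to constant factors. Without a gap assumption, the overhead at a fixed small tolerance is therefore of order $\sqrt J$. In three or more dimensions we construct, for infinitely many $J$, smooth anisotropic crystals of bounded contrast whose overhead is of order $J$.

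**Keywords:** Kolmogorov $n$-width, band structure, reduced-order models, lower bounds, Zolotarev numbers

## 1 Introduction

A band structure calculation for a phononic or photonic crystal solves one eigenvalue problem for each wave vector. Reduced-order methods share this work by projecting all of the problems onto one subspace. The Reduced Bloch Mode Expansion [2] builds the subspace from eigenvectors at a few wave vectors. Bloch Mode Synthesis [3], following Craig and Bampton [4], builds it from fixed-interface modes and constraint modes. General error bounds for reduced approximations of eigenvalue clusters are given in [5, 6].

Srivastava [1] proposed the Kolmogorov $n$-width as the benchmark for these methods. For $J$ bands separated by a gap from the remaining spectrum, his multi-band theorem reads

$$d_n\le C\,e^{-\beta (n-J)^{1/d}},\qquad n\ge J. \tag{1}$$

The rate $\beta$ is proportional to the gap, and $C$ depends on $J$ and on the medium. His one-dimensional experiments reach machine precision for $J=10$ with about $J+20$ vectors, and he asks whether the rate can be improved. The offset in (1) suggests that many bands cost little more than $J$ vectors. It carries that meaning only if the constants are controlled as $J$ grows, since otherwise it can be absorbed into $C$. This leads to our question: *how many vectors beyond the first $J$ are needed, and how does the answer depend on the gap?*

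The closest earlier results come from other subjects. For constant coefficients, the logarithmic excess in time and frequency limiting is the analogous quantity [7, 8]. Zolotarev's rational functions give upper bounds that are logarithmic in a gap for structured matrices [9], impurity models [10] and spectral projectors of banded matrices [11]. Ratios of elliptic integrals also govern the entanglement spectra of solvable gapped chains [12]. In the other direction, the "rainbow" spin chain has extensive entanglement [13], and square-root growth has been reported for a random version of it [14]. Both rely on couplings of exponentially different sizes.

Our upper bounds combine the Zolotarev method with an eigenvalue clustering argument of Bourgain and Klein [15]. The main contribution is the matching lower bounds. We prove three results for scalar waves.

* In one dimension, we find the exact best rate $\beta$ in (1), as a function of the relative gap, when $C$ may depend only on that gap (Theorem 3.2).
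* In one dimension at fixed contrast, we find the order of the worst-case exponent jointly in $J$, the overhead and the gap, for small gaps and $n-J\le cJ$ (Theorem 3.4). The extremal laminates realize a rainbow chain at any contrast greater than one.
* For $d\ge3$, we construct anisotropic crystals of bounded contrast that need $(1+c)J$ vectors even for error below $1/3$, for infinitely many $J$ (Theorem 4.2). The starting point is Filonov's compactly supported eigenfunction [16].

The examples depend on $J$. They do not contradict (1), but they show how uniform it can be made.

Section 2 collects the tools. Section 3 treats one-dimensional crystals, and Section 4 treats dimension three and higher.

### 1.1 Problem formulation

On the unit cell $\Omega=[0,a]^d$ we consider

$$-\nabla\cdot(E\nabla u)=\lambda\rho u,\qquad u(x+a\mathbf e_j)=e^{ik_j}u(x),\qquad k\in\mathcal B=[-\pi,\pi]^d,$$

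where $\lambda=\omega^2$. The density $\rho$ and the real symmetric stiffness matrix $E$ are periodic, measurable, bounded and uniformly positive. The medium has *contrast at most* $\kappa$ if $1\le\rho\le\kappa$ and $I\le E\le\kappa I$.

Let $H_k$ be the associated self-adjoint operator on the complex space $V=L^2(\Omega,\rho\,dx)$, with eigenvalues $\lambda_1(k)\le\lambda_2(k)\le\cdots$. Let $\mathcal S_J(k)$ be the span of the first $J$ eigenvectors, with any choice allowed at a degeneracy, and let $P_J(k)$ be its orthogonal projector. In one dimension the *relative gap* is

$$g_J=1-\frac{\max_k\lambda_J(k)}{\min_k\lambda_{J+1}(k)} .$$

By the min–max principle, the Dirichlet eigenvalues $\mu_j$ of a one-dimensional cell satisfy

$$\lambda_j(k)\le\mu_j\le\lambda_{j+1}(k). \tag{2}$$

### 1.2 Solution manifold and overhead

We use the solution manifold

$$\mathcal M_J=\bigcup_{k\in\mathcal B}\{v\in\mathcal S_J(k):\|v\|\le1\},\qquad d_n(\mathcal M_J)=\inf_{\dim V_n=n}\ \sup_k\|(I-\Pi_{V_n})P_J(k)\| ,$$

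where $\Pi_{V_n}$ is the orthogonal projector onto $V_n$. Widths and relative gaps are unchanged by dilating the cell or by multiplying $E$ or $\rho$ by a constant. The *overhead* of a class of media at tolerance $\varepsilon$ is the least $m$ such that $d_{J+m}(\mathcal M_J)\le\varepsilon$ for every medium in the class.

Two variants occur in [1]. The first is the union $\mathcal F_J$ of chosen orthonormal frames of the spaces $\mathcal S_J(k)$. For every choice of frames,

$$J^{-1/2}d_n(\mathcal M_J)\le d_n(\mathcal F_J)\le d_n(\mathcal M_J). \tag{3}$$

The second is the manifold $\widetilde{\mathcal M}_J$ of periodic parts, in which $\mathcal S_J(k)$ is replaced by $e^{-ik\cdot x/a}\mathcal S_J(k)$. We say explicitly when a result extends to a variant.

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\kappa$ and $d$, and $\asymp$ denotes equality up to such factors.

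## 2 Kolmogorov $n$-Widths and Spectral Projectors

### 2.1 Lower bounds from two wave vectors

Let $P,P'$ be orthogonal projectors of rank $J$. Let $\Pi$ be one of rank $J+m$, with $\|(I-\Pi)P\|$ and $\|(I-\Pi)P'\|$ at most $\varepsilon<1$. Write $\Pi=\Pi_0+\Pi_1$, where $\Pi_0$ projects onto $\Pi(\operatorname{ran}P')$, so that $\Pi_1$ has rank $m$.

If $w=\Pi v$ with $0\ne v\in\operatorname{ran}P'$, then

$$\|P'w\|\ge\|w\|^2/\|v\|\ge\sqrt{1-\varepsilon^2}\,\|w\|.$$

Hence $\|(I-P')\Pi_0\|\le\varepsilon$, and $(I-P')P$ is within $2\varepsilon$ of $(I-P')\Pi_1P$. Writing $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, we obtain the following.

**Lemma 2.1 (Two-point bound).** *If $\mathcal M$ contains the unit balls of the ranges of two orthogonal projectors $P,P'$ of rank $J$, then $d_{J+m}(\mathcal M)\ge\frac12\sigma_{m+1}((I-P')P)$.*

### 2.2 Mirror-symmetric cells

Let $d=1$, let the medium be symmetric about $a/2$, and let $\lambda_*$ lie in the open $J$-th gap. The operator

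$$X=(I-P_J(\pi))P_J(0)$$

splits into an even and an odd sector, each of which we identify with functions on $[0,a/2]$. In the even sector, $H_0$ has a Neumann condition at $0$ and $H_\pi$ has a Dirichlet condition there. In the odd sector these are exchanged. Within a sector, both operators have the same condition at $a/2$.

Fix a sector. For a real normalized eigenfunction $\phi$ with eigenvalue $\lambda_\phi$, let $b(\phi)$ be whichever of $\phi(0)$ and $(E\phi')(0)$ is nonzero. The *boundary spectral measures* are

$$\tau_k=\sum_{\phi}b(\phi)^2\delta_{\lambda_\phi},\qquad k=0,\pi,$$

where the sum runs over an orthonormal eigenbasis of $H_k$ in the sector. For eigenfunctions $\phi$ of $H_0$ and $\psi$ of $H_\pi$, Green's identity gives

$$(\lambda_\psi-\lambda_\phi)\langle\phi,\psi\rangle=\pm b(\phi)b(\psi),$$

with a sign depending only on the sector. This Cauchy structure is familiar from Anderson's orthogonality catastrophe [17].

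Take bounded nonnegative functions $h_1,\dots,h_N$ carried by disjoint intervals below $\lambda_*$, and $h_1',\dots,h_N'$ carried by disjoint bounded intervals above it. Assume that their norms, in $L^2(\tau_0)$ and $L^2(\tau_\pi)$ respectively, are nonzero. Put

$$e_i=\frac1{\|h_i\|}\sum_\phi h_i(\lambda_\phi)b(\phi)\phi,\qquad e_j'=\frac1{\|h_j'\|}\sum_\psi h_j'(\lambda_\psi)b(\psi)\psi .$$

The $e_i$ are orthonormal in $\mathcal S_J(0)$, and the $e'_j$ are orthonormal in $\mathcal S_J(\pi)^\perp$. Thus $A=(\langle e_i,e_j'\rangle)$ is a compression of $X$, with entries

$$A_{ij}=\frac{\pm1}{\|h_i\|\|h_j'\|}\iint\frac{h_i(x)h'_j(y)}{y-x}\,d\tau_0(x)\,d\tau_\pi(y).$$

By multilinearity, $\det A$ is an integral of Cauchy determinants $\det(1/(y_j-x_i))$. These have constant sign, because the intervals are disjoint, and their modulus is

$$\Gamma(x,y)=\frac{\prod_{i<j}|x_i-x_j||y_i-y_j|}{\prod_{i,j}(y_j-x_i)} .$$

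**Lemma 2.2 (Determinant bound).** *In either sector, the product of the $N$ largest singular values of $X$ is at least*

$$|\det A|=\int\Gamma(x,y)\prod_{i=1}^N\frac{h_i(x_i)h_i'(y_i)}{\|h_i\|\|h_i'\|}\,d\tau_0(x_i)\,d\tau_\pi(y_i).$$

### 2.3 Decay rates from rational approximation

Let $K(t)=\int_0^{\pi/2}(1-t^2\sin^2\theta)^{-1/2}d\theta$. For $0<g<1$ define

$$\beta_*(g)=\frac\pi2\,\frac{K(\sqrt g)}{K(\sqrt{1-g})}\ \ge\ \frac{\pi^2}{2\log(16/g)} . \tag{4}$$

The two sides of the inequality are asymptotic as $g\to0$. We use two classical facts; see [9, Corollary 3.2 and the proof of Corollary 4.2] and [18].

**(Z1)** For each $q\ge0$ there is a nonzero rational function $f$ of degree at most $q$ with
$$\sup_{[1,\infty)}|f|\le4e^{-2q\beta_*(g)}\inf_{[0,1-g]}|f|.$$

**(Z2)** Consider the energy
$$\mathcal I=\iint\log\frac1{|x-y|}\,d(\nu-\nu')(x)\,d(\nu-\nu')(y)$$
of probability measures $\nu$ on $[0,1-g]$ and $\nu'$ on $[1,T]$. Its minimum, the reciprocal capacity of this condenser, tends to $2\beta_*(g)$ as $T\to\infty$.

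## 3 $n$-Width Analysis for the 1-D Problem

### 3.1 A fixed-interface subspace

Let $H_{\rm D}$ be the Dirichlet operator of the cell. Suppose that $b\ge0$ and $\max_k\lambda_J(k)\le(1-g)\mu_{J+b+1}$. Rescale so that $\mu_{J+b+1}=1$, and take $f$ from (Z1). Moving its poles slightly changes the ratio in (Z1) arbitrarily little, so we may assume

$$f(\lambda)=c_0+\sum_{i=1}^q\frac{c_i}{\lambda-z_i},\qquad z_i\notin\mathbb R .$$

Let $V_n$ be spanned by the first $J+b$ Dirichlet modes and, for each $i$, two independent solutions of $-(Eu')'=z_i\rho u$. This is a Craig–Bampton space whose constraint modes are taken at the Zolotarev points.

Given a unit vector $v\in\mathcal S_J(k)$, write $v=f(H_k)w$ with $w\in\mathcal S_J(k)$. Then $\|w\|\le1/\inf_{[0,1-g]}|f|$. Each function $(H_k-z_i)^{-1}w-(H_{\rm D}-z_i)^{-1}w$ solves the homogeneous equation at $z_i$, so $v-f(H_{\rm D})w\in V_n$. The distance from $f(H_{\rm D})w$ to the retained Dirichlet modes is at most $\|w\|\sup_{[1,\infty)}|f|$. This proves the following.

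**Proposition 3.1 (Upper bound from a Dirichlet gap).** *If $0<g<1$ and $\max_k\lambda_J(k)\le(1-g)\mu_{J+b+1}$, then $d_{J+b+2q}(\mathcal M_J)\le4e^{-2q\beta_*(g)}$ for all $q\ge0$.*

By (2), the hypothesis holds with $b=0$ whenever $g_J\ge g$.

### 3.2 The best rate for a given gap

**The medium.** Take $E=\rho=\operatorname{dn}^2x/(1-g)$, where the Jacobi functions have modulus $\sqrt g$. The substitution $v=u\operatorname{dn}x$ gives the Lamé equation

$$-v''+(2g\operatorname{sn}^2x-g)v=\lambda v.$$

Its first band is $[0,1-g]$, and the rest of its spectrum is $[1,\infty)$ [19]. Let the cell consist of $J$ periods. It is mirror-symmetric, and $g_J=g$.

As $J\to\infty$, the boundary spectral measures converge vaguely to the Neumann and Dirichlet spectral measures of the half-line [20, Ch. 9]. By Floquet theory, these have continuous positive densities on an open set $O$ that omits only a discrete subset of the spectrum.

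**Test functions.** Fix $\beta>\beta_*(g)$. By (Z2) there are $\nu,\nu'$ with $\mathcal I<2\beta$. Measures of finite energy have no atoms. After restricting, normalizing and mollifying, we may therefore assume that both have continuous densities compactly supported in $O$. Constants in this subsection may depend on $g,\nu,\nu'$.

Cut $\nu$ into $N$ consecutive pieces of equal mass, and normalize them to probability measures $\nu_i$. Define $\nu'_i$ in the same way. In either sector, let $h_i,h_i'$ be their densities with respect to the limits of $\tau_0,\tau_\pi$. These functions are piecewise continuous and bounded by $CN$, so their limiting squared norms are at most $CN$.

Integration against $\prod_i\nu_i\otimes\nu_i'$ gives

$$\int\log\Gamma\ \ge\ -\tfrac12N^2\mathcal I-CN .$$

Indeed, the left side is $-\frac12N^2\mathcal I$ minus half the sum of the $2N$ diagonal terms, such as $\iint\log|x-x'|\,d\nu_i\,d\nu_i$, and each of these is bounded above. Jensen's inequality and Lemma 2.2, applied in both sectors, now yield

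$$\liminf_{J\to\infty}\prod_{i=1}^{2N}\sigma_i(X)\ge\exp\bigl(-N^2\mathcal I-CN\log(2N)\bigr).$$

Suppose that $d_{J+m}(\mathcal M_J)\le C_0e^{-\beta m}$ for all $J$ and $m$. By Lemma 2.1 the same product is at most $(2C_0)^{2N}e^{-\beta N(2N-1)}$. Since $\mathcal I<2\beta$, this is impossible for large $N$. Together with Proposition 3.1, this proves our first result.

**Theorem 3.2 (Optimal uniform rate).** *Let $d=1$ and $0<g<1$. Every medium with $g_J\ge g$, whatever its contrast, satisfies*

$$d_{J+m}(\mathcal M_J)\le4\,e^{-\beta_*(g)(m-1)},\qquad m\ge1 .$$

*If $\beta>\beta_*(g)$, there is no constant $C$ such that $d_{J+m}(\mathcal M_J)\le Ce^{-\beta m}$ for all $J$, all $m$ and all smooth media of contrast at most $1/(1-g)$ with $g_J=g$.*

A closing gap thus costs a logarithm of $g$ in the rate, where the analysis in [1] loses a factor of $g$. The logarithm cannot be removed uniformly in $J$.

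### 3.3 An upper bound without a gap

At bounded contrast, many Dirichlet eigenvalues cannot lie very close together. We adapt the one-dimensional argument of [15].

Let $a=1$, $\omega^2=\mu_{J+b+1}$ and $\delta=1-\mu_J/\omega^2$. Divide the cell into $p=\lfloor b/2\rfloor+1$ equal intervals. Some nonzero combination $u$ of the $b+2$ Dirichlet modes numbered $J,\dots,J+b+1$ satisfies $u=Eu'=0$ at every left endpoint, since this imposes only $2p-1$ conditions.

The function $f=(H_{\rm D}-\omega^2)u$ satisfies $\|f\|\le\delta\omega^2\|u\|$. The vector $y=(u,Eu'/\omega)$ satisfies $|y'|\le\kappa\omega|y|+\kappa|f|/\omega$. Gronwall's and Young's inequalities on each interval give

$$\|u\|\le\sqrt\kappa\,e^{\kappa\omega/p}\omega^{-2}\|f\|\le\sqrt\kappa\,e^{\kappa\omega/p}\,\delta\,\|u\| .$$

Since $\omega\le\pi\sqrt\kappa\,(J+b+1)$, it follows that

$$\log(16/\delta)\le C\,(J+b+1)/(b+1). \tag{5}$$

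By (2), Proposition 3.1 applies with $g=\delta$. Choosing $q=\lfloor m/3\rfloor$ and $b=m-2q$, and using (4), gives the next bound.

**Proposition 3.3 (Gap-free bound).** *Every one-dimensional medium of contrast at most $\kappa$ satisfies $d_{J+m}(\mathcal M_J)\le Ce^{-cm^2/J}$ for $1\le m\le J$.*

### 3.4 A laminate with resonances on many scales

We now build a laminate with of order $r$ resonances on each of $s$ geometrically decreasing scales around one frequency. A resonance on scale $l$ takes of order $l$ layers, so the construction fits into $J$ layers when $rs^2\le cJ$. Since the class of media grows with $\kappa$, we may assume that $\alpha=\log\kappa\in(0,\frac12]$.

**Layers and words.** A layer has thickness one and $E=\rho=Z\in[1,\kappa]$. Its transfer matrix for $y=(u,Eu'/\omega)$ is $e^{\omega G_Z}$, where

$$G_Z=\begin{pmatrix}0&1/Z\\-Z&0\end{pmatrix}.$$

Set $\omega=\pi/2+z$ and $\lambda_*=\pi^2/4$, so that $e^{\omega G_Z}=G_Ze^{zG_Z}$.

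For $|\gamma|\le\alpha$, let $[\gamma]$ be the pair of layers with $Z$-values $(e^\gamma,1)$ if $\gamma\ge0$, and $(1,e^{-\gamma})$ otherwise. At $z=0$ its transfer matrix is $-D_\gamma$, where $D_\gamma=\operatorname{diag}(e^\gamma,e^{-\gamma})$. For $1\le l\le s$ define

$$t_l=\kappa^{-2l},\qquad\gamma_l=\gamma_*t_s/t_l,\qquad \mathcal W_l=[\alpha]^l\,[-\alpha]^{2l}\,[\alpha]^l\,[\gamma_l]\,[0].$$

Here $\gamma_*\in(0,\alpha]$ is a small constant fixed below. The word $\mathcal W_l$ is read from left to right and has $8l+4$ layers. Let $T_l(z)$ be its transfer matrix.

**Estimates for one word.** Let $U_j$ be the transfer matrix of the first $j$ layers at $z=0$. It is diagonal or antidiagonal with determinant one, so $U_{j-1}^{-1}G_{Z_j}U_{j-1}=G_{Y_j}$ for some $Y_j>0$. Variation of constants gives

$$T_l(z)=D_{\gamma_l}W(8l+4),\qquad W'=zG_{Y(x)}W,\qquad W(0)=I,$$

where $Y(x)=Y_j$ on layer $j$.

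We have $Y_j\asymp\kappa^{2n_j}$, where the height $n_j$ moves one step per pair along the path $0\to l\to-l\to0$. Consequently $\int Y\asymp\int Y^{-1}\asymp1/t_l$ and $\|U_{j-1}\|^2\asymp Y_j+Y_j^{-1}$. For $|z|\le t_l$ it follows that

$$\|W(x)-I\|+\|T_l(z)-D_{\gamma_l}\|\le C|z|/t_l,\qquad\int_{\mathcal W_l}|y|^2\le Ct_l^{-1}|y(0)|^2 . \tag{6}$$

The half-trace $\Delta_l=\frac12\operatorname{tr}T_l$ is even and entire in $z$. Its coefficient of $z^2$ is

$$-\frac12\iint_{x'<x}\Bigl(e^{\gamma_l}\frac{Y(x')}{Y(x)}+e^{-\gamma_l}\frac{Y(x)}{Y(x')}\Bigr)dx'dx ,$$

whose modulus is comparable to $\int Y\int Y^{-1}$. With $\zeta=z/t_l$ and $|\zeta|\le\frac12$, Cauchy's estimates give

$$\Delta_l=\cosh\gamma_l-a_l\zeta^2+O(\zeta^4),\qquad\partial_\zeta\Delta_l=-2a_l\zeta+O(\zeta^3),\qquad a_l\asymp1 .$$

Fix a small $\eta>0$, and then a small $\gamma_*$, both depending only on $\kappa$. On the *window of scale* $l$, defined by $\kappa^{-2}\eta t_l\le|\lambda-\lambda_*|\le\eta t_l$, we then have

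$$|z|\le t_l,\qquad\|W(x)-I\|\le\tfrac14,\qquad|\Delta_l|<1,\qquad|\partial_\lambda\arccos\Delta_l|\ge c/t_l . \tag{7}$$

**The cell.** Block $l$ consists of $R=R_0r$ copies of $\mathcal W_l$, where $R_0$ is a large integer depending only on $\kappa$. The half-cell $[0,J]$ contains, in order:

1. a section of length $\frac12$ with $Z=1$;
2. blocks $1,\dots,s$;
3. one or more padding pairs $[\alpha]$;
4. a section of length $\frac12$ or $\frac32$ with $Z=1$.

This can be arranged whenever $12R_0rs^2\le J-4$. Reflection about $x=J$ gives a cell of length $a=2J$.

**The gap.** We use a monotone quadratic form, as in [21]. Put

$$Q(y)=|y_1|^2-|y_2|^2,\qquad B(y)=2\operatorname{Re}(y_1\bar y_2).$$

For $0<\gamma\le\frac12$ we have $Q(D_\gamma y)-Q(y)\ge\gamma|y|^2$. Hence every matrix within $\gamma/5$ of $\pm D_\gamma$ strictly increases $Q$ on nonzero vectors. By (6), this applies to every word and padding pair when $|z|\le ct_s$.

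The two end sections act as rotations. We absorb their $O(z)$ parts into the neighboring factors, decreasing $c$ if necessary. The remaining angles are $\pi/4$ at the start and $\pi/4$ or $3\pi/4$ at the end. These rotations exchange $Q$ and $B$ up to sign. Every nonzero solution therefore satisfies $\varsigma B(y(J))>B(y(0))$, with a fixed sign $\varsigma$. Applying this also to the mirror image of the solution gives

$$B(y(2J))>\varsigma B(y(J))>B(y(0)).$$

This excludes $y(2J)=e^{ik}y(0)$, so there is no spectrum with $|z|\le ct_s$.

At $\lambda_*$, a nonzero solution vanishing at $\frac12$ vanishes exactly on $\frac12+2\mathbb Z$. Thus $\lambda_*$ is the $J$-th Dirichlet eigenvalue of the cell shifted by $\frac12$. By (2), the gap just found is the $J$-th, and

$$g_J\ge c\,\kappa^{-2s}. \tag{8}$$

**Spectral mass on each scale.** For $0\le i<N=rs$ let

$$I_i=\eta t_1\,[\kappa^{-(2i+1)/r},\ \kappa^{-2i/r}],\qquad l=l(i)=\lfloor i/r\rfloor+1 .$$

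The intervals $\lambda_*\pm I_i$ lie in the window of scale $l$ and have length at least $ct_l/r$. We claim that, in the even sector,

$$\tau_0(\lambda_*-I_i)\ge e^{-Cr}t_l,\qquad\tau_\pi(\lambda_*+I_i)\ge e^{-Cr}t_l . \tag{9}$$

Let $\Lambda$ be either interval, and let $H$ and $\tau$ be the corresponding half-cell operator and measure. If $R_0$ is large, (7) provides two points $\xi\ne\xi'$ in the middle half of $\Lambda$ at which $R\arccos\Delta_l\in2\pi\mathbb Z$. At both points $T_l^R=I$.

Let $u_\xi,u_{\xi'}$ be the solutions on block $l$ with data $(u,Eu')=(1,0)$ at its left end. They have the same data at its right end. They are orthogonal on the block, being periodic eigenfunctions there with different eigenvalues. The function $f=u_\xi-u_{\xi'}$, extended by zero, therefore lies in the domain of $H$, and

$$\bigl\|\bigl(H-\tfrac12(\xi+\xi')\bigr)f\bigr\|=\tfrac12|\xi-\xi'|\,\|f\| .$$

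By Chebyshev's inequality, at least three quarters of the spectral mass of $f$ lies in $\Lambda$. Each eigenfunction of $H$ has the form $b(\phi)\,v_\lambda$, where $v_\lambda$ has data $(1,0)$ or $(0,1)$ at $0$. The Cauchy–Schwarz inequality gives

$$\tfrac34\le\tau(\Lambda)\,\sup_{\lambda\in\Lambda}\int_{\text{block }l}\rho\,v_\lambda^2 .$$

For $\lambda\in\Lambda$ and $l'\le l$, (6) gives $\|T_{l'}\|\le\exp(Ct_l/t_{l'})$. The transfer matrix from $0$ to the start of any word in block $l$ thus has norm at most

$$\exp\Bigl(CR\sum_{l'\le l}t_l/t_{l'}\Bigr)\le e^{C'r}. \tag{10}$$

By (6) again, the integral over the block is at most $e^{Cr}/t_l$. This proves (9).

**The determinant.** Apply Lemma 2.2 to the indicator functions of $\lambda_*-I_i$ and $\lambda_*+I_i$. Writing $x_i=\lambda_*-p_i$ and $y_i=\lambda_*+q_i$, we have

$$\Gamma=\prod_i\frac1{p_i+q_i}\ \prod_{i<j}\frac{p_i-p_j}{p_i+q_j}\cdot\frac{q_i-q_j}{q_i+p_j}.$$

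For $i<j$, the ratio of a point of $I_j$ to a point of $I_i$ is at most $e^{-(j-i)\alpha/r}$. Each fraction in the second product is therefore at least $\tanh((j-i)\alpha/2r)$. Moreover $p_i+q_i\le2\eta t_{l(i)}$, and

$$\sum_{n\ge1}\log\coth\frac{n\alpha}{2r}\le\frac r\alpha\int_0^\infty\log\coth\frac x2\,dx=\frac{\pi^2r}{4\alpha}.$$

With (9) this gives $|\det A|\ge e^{-CrN}$. All singular values of $A$ are at most one. If $N\ge2m$, then $|\det A|\le\sigma_{m+1}(A)^{N/2}$, and Lemma 2.1 gives

$$d_{J+m}(\mathcal M_J)\ge\tfrac12\sigma_{m+1}(A)\ge\tfrac12e^{-2Cr}. \tag{11}$$

**Choice of parameters.** Given $J,m,g$, take a small constant $c_1$ and set

$$s=\bigl\lfloor\min\{m,\ c_1J/m,\ c_1\log(1/g)\}\bigr\rfloor,\qquad r=\lceil2m/s\rceil .$$

Then $s\ge1$ if $1\le m\le c_1J$ and $g$ is small. The blocks fit into the half-cell because $rs^2\le3ms\le3c_1J$. By (8), $g_J\ge c\sqrt g\ge g$. Finally,

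$$r\le C\bigl(1+m^2/J+m/\log(1/g)\bigr).$$

Inserting this in (11) proves the lower bound below. The upper bound follows from Theorem 3.2, (4) and Proposition 3.3.

**Theorem 3.4 (Worst-case width at fixed contrast).** *For each $\kappa>1$ there are $c,C,g_0>0$ with the following property. Let $1\le m\le cJ$ and $0\le g\le g_0$, and put*

$$\Phi=\frac m{\log(1/g)}+\frac{m^2}J ,$$

*where the first term is zero if $g=0$. Then*

$$c\,e^{-C\Phi}\le\sup d_{J+m}(\mathcal M_J)\le C\,e^{-c\Phi}.$$

*The supremum runs over one-dimensional media of contrast at most $\kappa$ with $g_J\ge g$. The lower bound is realized by laminates with $E=\rho$ and an open $J$-th gap.*

Solving for $m$, the overhead of this class at tolerance $\varepsilon\in[e^{-cJ},c]$ is

$$m\asymp\min\Bigl\{\log\frac1g\,\log\frac1\varepsilon,\ \sqrt{J\log\frac1\varepsilon}\Bigr\}. \tag{12}$$

By (3), the same law holds for the frames $\mathcal F_J$ when $J$ is large and also $\varepsilon\le1/J$. In particular, no bound of the form (1) holds with $C$ and $\beta$ depending on the contrast alone.

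### 3.5 Periodic parts

The square root does not come from the use of Bloch boundary conditions, as we now show.

**Upper bound.** Repeat Section 3.1 with the cell clamped at the ends of $M$ equal pieces. The clamped eigenvalues are at least $\mu_j$, and each mode can be chosen supported in one piece. Each pole now contributes $2M$ piecewise solutions. The resulting subspace is invariant under multiplication by step functions on the pieces. Since $e^{-ikx/a}$ is within $\pi/M$ of a unimodular step function,

$$d_{J+b+2qM}(\widetilde{\mathcal M}_J)\le\pi/M+4e^{-2q\beta_*(\delta)}.$$

Take $b=\lceil\sqrt J\rceil$ and use (4) and (5). For fixed $\varepsilon$ the overhead is then $O(\sqrt J)$.

**Lower bound.** Use the laminate with $r=1$ and $s=4\lfloor\theta\sqrt J\rfloor$, where $\theta$ is small. Replace the padding by pairs $[0]$, placed *before* the blocks. These act as rotations and equal $-I$ at $z=0$. Hence $\lambda_*$ still lies in the open $J$-th gap, and (9) and (10) still hold. Keeping only the intervals with $l>s/2$, we get $\sigma_{s/4+1}(A)\ge c$, with $c$ independent of $\theta$.

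Consider an eigenfunction $\phi=b(\phi)v_\lambda$ with eigenvalue in the window of scale $l$. Transfer matrices have determinant one, so (10) shows that $v_\lambda$ has $|y|\ge c$ at the start of block $l$. By (7), one component of $W(x)y$ stays above $c$ in modulus throughout the first word. That component is multiplied by $\kappa^l$ at height $l$ or $-l$. Therefore $\|v_\lambda\|^2\ge c/t_l$ and $b(\phi)^2\le Ct_l$.

At most $J$ eigenfunctions enter the vectors $e_i$. A unit vector in their span thus has squared norm at most $CJ^2t_{s/2}=o(1)$ on the homogeneous section before the blocks and on its mirror image. On the rest of the cell, $e^{-i\pi x/a}$ is within $C\theta^2+o(1)$ of $-i$.

The matrix $(\langle e_i,e^{-i\pi x/a}e'_j\rangle)$ is therefore within $C\theta^2+o(1)$ of a unimodular multiple of $A$. It is a compression of $(I-P')P$, where $P,P'$ project onto the periodic parts at $k=0,\pi$. For small $\theta$ and large $J$, Lemma 2.1 gives $d_{J+s/4}(\widetilde{\mathcal M}_J)\ge c$.

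**Proposition 3.5 (Periodic parts).** *Fix $\kappa>1$ and a sufficiently small $\varepsilon>0$. For one-dimensional media of contrast at most $\kappa$, the overhead for $\widetilde{\mathcal M}_J$ is of order $\sqrt J$ as $J\to\infty$, with constants depending on $\kappa$ and $\varepsilon$.*

## 4 3-D Problem

The clustering bound (5) is a form of unique continuation. For $d\ge3$ unique continuation can fail. Filonov [16] constructed a continuous, uniformly positive real symmetric matrix field $E_*$, a number $\lambda_*>0$, and a nonzero compactly supported $u\in H^1(\mathbb R^d)$ with

$$-\nabla\cdot(E_*\nabla u)=\lambda_*u.$$

We place many copies of this mode in one cell and perturb them one at a time. The aim is to make their order in the spectrum reverse between two wave vectors.

### 4.1 Problem setup

After a dilation and a change of $E_*$ away from the support of $u$, assume that $u$ is supported in $|x|<\frac18$ and that $E_*=I$ for $|x|\ge\frac15$. Center a copy in each of the $N=L^d$ unit cubes of $\Omega=[0,L]^d$, and take $\rho=1$.

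Let $B_1,\dots,B_N$ be the closed balls of radius $\frac14$ about the centers. Let $F_j$ be the space of solutions at $\lambda_*$ supported in $B_j$. These spaces have a common finite dimension $n_0\ge1$.

Let $\mathcal U_i$ be the complement in $\mathbb R^d$ of all lattice translates of the balls $B_j$ with $j>i$. It is open and connected. If a medium is unchanged on these balls, then $F_{>i}=\bigoplus_{j>i}F_j$ consists of eigenfunctions of every $H_k$. Write $H_k^{(i)}$ for the restriction of $H_k$ to $F_{>i}^\perp$. We call such a medium *of stage* $i$ if, in addition, $\rho$ is smooth and $E$ is smooth on $\mathcal U_i$. Two facts hold at stage $i$.

**(U)** An eigenfunction of $H_k^{(i)}$ at $\lambda_*$ cannot vanish on a nonempty open subset of $\mathcal U_i$. Otherwise unique continuation for smooth coefficients would make it vanish on all of $\mathcal U_i$, and it would lie in $F_{>i}$.

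**(P)** Let $v$ be smooth, real, periodic and supported in $\mathcal U_i$. Under $\rho\mapsto\rho+tv$, an eigenvalue $\lambda_*$ of $H_k^{(i)}$ splits into eigenvalues $\lambda_*(1-t\vartheta)+O(t^2)$. Here $\vartheta$ runs over the eigenvalues of the form $\int_\Omega v|\psi|^2$ on the eigenspace [22].

In particular, adding a small nonzero multiple of a nonzero $v\ge0$ moves all these eigenvalues strictly to one side of $\lambda_*$.

### 4.2 Separating two wave vectors

Suppose that $\lambda_*$ is an eigenvalue of both $H_0^{(i)}$ and $H_{k_1}^{(i)}$, where $k_1\in\mathcal B\setminus\{0\}$, with eigenspaces $\mathcal E_0$ and $\mathcal E_1$. Choose a real nonzero $\psi_0\in\mathcal E_0$. We claim that, as functions on $\mathcal U_i$, the line $\mathbb R\psi_0^2$ misses the convex hull $\mathcal K$ of $\{|\psi|^2:\psi\in\mathcal E_1,\ \|\psi\|=1\}$.

Otherwise $t\psi_0^2=\sum_{j\ge1}|\psi_j|^2$ for some $t$ and finitely many nonzero $\psi_j\in\mathcal E_1$. On a ball in $\mathcal U_i$ where $\psi_0\neq0$, the quotients $w_j=\psi_j/\psi_0$ solve $\nabla\cdot(\psi_0^2E\nabla w_j)=0$. Hence

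$$0=\nabla\cdot\Bigl(\psi_0^2E\nabla\sum_j|w_j|^2\Bigr)=2\psi_0^2\sum_jE\nabla w_j\cdot\nabla\bar w_j .$$

So $\psi_1$ is a constant multiple of $\psi_0$ on the ball, and by unique continuation on $\mathcal U_i$. Their Bloch factors differ, so $\psi_1$ vanishes on $\mathcal U_i$. This contradicts (U).

The set $\mathcal K$ is compact and lies in a finite-dimensional space of functions. Some linear functional therefore vanishes at $\psi_0^2$ and is negative on $\mathcal K$. A small change makes it positive at $\psi_0^2$ while it stays negative on $\mathcal K$. On a finite-dimensional space of functions, every functional is given by integration against a test function.

**Lemma 4.1 (Separating perturbation).** *In this situation there is a function $v$ as in (P) such that $\int_\Omega v|\psi|^2$ is positive for some $\psi\in\mathcal E_0$ and negative for all nonzero $\psi\in\mathcal E_1$.*

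### 4.3 Reversing the order of the bands

Put $\theta=1/(20N)$. We construct $k_1\ne0$, an integer $J_0$, radii $\eta_0>\eta_1>\dots>\eta_N>0$, and media of stages $i=0,\dots,N$. The medium of stage $i$ will satisfy the following for both $k=0$ and $k=k_1$.

* **(a)** Exactly $J_0$ eigenvalues lie below $\lambda_*-\eta_0$, and none equals $\lambda_*\pm\eta_j$ for $j\le i$.
* **(b)** For $1\le j\le i$, let $\mathcal G_j(k)$ be the spectral subspace of *shell* $j$, the set $\eta_j<|\lambda-\lambda_*|<\eta_{j-1}$. Its projector is at distance less than $\theta$ from that of $F_j$. The shell contains an eigenvalue below $\lambda_*$ for exactly one of the two wave vectors, which we call $k(j)$.
* **(c)** The spectral subspace of $|\lambda-\lambda_*|\le\eta_i$ is $F_{>i}$.

Properties (a) and (b) survive small uniform changes of the coefficients. All changes below can be taken arbitrarily small. The final medium therefore has contrast bounded in terms of $d$, after multiplying $E$ and $\rho$ by constants.

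**Initial step.** By (U) and (P), a small change of $\rho$ in $\mathcal U_0$ removes $\lambda_*$ from the spectrum of $H_0^{(0)}$. Choose $\eta_0$ small, and then $k_1\ne0$ with $\|k_1\|_{\ell^1}\le0.01$ so small that (a) and (c) hold at both wave vectors. Comparison with the Laplacian gives $J_0\le CN$.

**Step from $i-1$ to $i$.** Work in a small uniform neighborhood of the current medium, keeping the balls $B_j$ with $j>i$ unchanged. Throughout this neighborhood, $H_k^{(i)}$ has exactly $n_0$ eigenvalues within $\eta_{i-1}$ of $\lambda_*$, and their projector is at distance less than $\theta$ from that of $F_i$. Let $\ell(k)$ be the least of them.

Take a smooth periodic $w\ge0$, supported in $\mathcal U_i$, with $w=1$ on $B_i$. For the density $\rho+tw$ we have $\ell(0)=\lambda_*/(1+t)$. Thus $\ell(0)-\lambda_*$ has opposite signs at $t=\pm t_0$, for small $t_0$. Mollify $E$ inside $B_i$ so slightly that these signs persist. An intermediate value of $t$ then gives a medium of stage $i$ with $\ell(0)=\lambda_*$.

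If $\ell(k_1)\ne\lambda_*$, a further small multiple of $w$ moves $\ell(0)$ to the side of $\lambda_*$ opposite to $\ell(k_1)$. If $\ell(k_1)=\lambda_*$, a small positive multiple of the function in Lemma 4.1 gives $\ell(0)<\lambda_*<\ell(k_1)$.

In both cases, a still smaller multiple of $w$ removes $\lambda_*$ from the spectra of $H_0^{(i)}$ and $H_{k_1}^{(i)}$. A sufficiently small $\eta_i$ now gives (a)–(c).

**The final medium.** At stage $N$ the medium is smooth. For a set $\mathcal A$ of at least $N/2$ indices, $k(j)$ is the same wave vector $k'$. Let $k''$ be the other one. Put $p=\lfloor N/4\rfloor$ and $J=J_0+p$, so that $p\ge cJ$ for $L\ge2$. Let $\mathcal A'$ consist of the $p$ smallest elements of $\mathcal A$, and set

$$\mathcal G(k)=\bigoplus_{j\in\mathcal A'}\mathcal G_j(k).$$

At $k'$, the eigenvalues in $(\lambda_*-\eta_0,\lambda_*)$ come from the shells in $\mathcal A$, in increasing order of $j$, with at least one from each. Modes $J_0+1,\dots,J$ therefore lie in $\mathcal G(k')$.

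At $k''$, all eigenvalues of the shells in $\mathcal A$ exceed $\lambda_*$. Those from $\mathcal A'$ lie above the first $J_0$ eigenvalues and above the at least $p$ eigenvalues from $\mathcal A\setminus\mathcal A'$. Hence $\mathcal G(k'')\perp\mathcal S_J(k'')$.

The projectors onto $\mathcal G(k')$ and $\mathcal G(k'')$ differ by at most $2N\theta=0.1$, so

$$\sigma_p\bigl((I-P_J(k''))P_J(k')\bigr)\ge0.9 .$$

Passing to periodic parts changes this number by at most $0.02$. Lemma 2.1 now bounds the widths of $\mathcal M_J$ and $\widetilde{\mathcal M}_J$ below by $1/3$ for $n<J+p$.

For frames, average the squared errors over the $2J$ frame vectors at $k'$ and $k''$. The average is at least $1/(2J)$ times the sum of the eigenvalues of $P_J(k')+P_J(k'')$ beyond the $n$ largest. By the theory of principal angles, the $(J+i)$-th largest eigenvalue is $1-\sqrt{1-\sigma_i^2}\ge\frac12$ for $i\le p$. Thus $d_n(\mathcal F_J)^2\ge p/(8J)$ for $n\le J+p/2$. Letting $L$ vary proves our last result.

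**Theorem 4.2 (Linear overhead).** *For each $d\ge3$ there are $\kappa$ and $c>0$ with the following property. For infinitely many $J$, some smooth medium with matrix-valued stiffness and contrast at most $\kappa$ satisfies*

$$d_n(\mathcal M_J)\ge\tfrac13,\qquad d_n(\widetilde{\mathcal M}_J)\ge\tfrac13,\qquad d_n(\mathcal F_J)\ge c\qquad\text{for all }n\le(1+c)J,$$

*for every choice of frames.*

The order $J$ is sharp for $\mathcal M_J$ at fixed tolerance. With $a=1$, unit vectors of $\mathcal S_J(k)$ have energy at most $CJ^{2/d}$, while the $(n+1)$-th Neumann eigenvalue of the cell is at least $cn^{2/d}$. The first $n$ Neumann modes therefore give $d_n(\mathcal M_J)\le C(J/n)^{1/d}$.

## 5 Conclusions

We have determined how far the multi-band estimate (1) can be made uniform in the number of bands for scalar one-dimensional crystals. With relative gap $g$, the best uniform rate is $\beta_*(g)$. At fixed contrast and small gap, the overhead follows the law (12), which saturates at $\sqrt{J\log(1/\varepsilon)}$ as the gap closes. Fixed-interface modes enriched at Zolotarev points attain both bounds.

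In three or more dimensions, for anisotropic media of sufficiently large fixed contrast, no gap-free estimate can guarantee a small error with $J+o(J)$ vectors.

Several questions remain. We have not determined the worst-case overhead in two dimensions, where Filonov's example is unavailable. The media of Section 4 come with no quantitative gap, so the sharp dependence on the gap for $d\ge2$ is also open. Finally, our examples change with $J$, and it would be interesting to know how fast the overhead can grow for one fixed medium.
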